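# In almost all regression problems, the optimal deep neural network of unrestricted width is finite

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the widths of a neural network are optimized together with its weights, there need not be a best network: with infinitely many data, additional neurons may lower the cost forever. We show that this almost never happens. For sigmoid and tanh networks of any depth, the path-regularized mean squared error of a Gaussian random target almost surely attains its infimum over *all* widths at a *finite* network. For tanh, the optimal network is unique once redundancies are removed, and it has a strongly convex neighborhood. Among tree networks, its cost is separated from all other critical values by a gap that is uniform in the widths. Consequently, empirical risk minimization recovers the optimal architecture exactly from finitely many samples, and gradient flow on a sufficiently large tree network converges to the optimum over all widths.

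**Key words and phrases.** Deep neural network, infinite width, path norm, Gaussian target, existence of minimizers, strong convexity, gradient flow

## 1 Introduction

Convergence rates for the training of artificial neural networks (ANNs) are usually proved near a minimizer with positive definite Hessian. Benning and Dereich [4] justify this assumption by drawing the regression problem at random. For a shallow network of fixed width and a Gaussian target, the cost is almost surely Morse on the *efficient* parameters, those whose response cannot be produced with fewer neurons. This leaves open whether there is a right width, whether the best network is efficient, and whether training finds it. We answer these questions at every depth by leaving the widths free and penalizing the weights with a path norm.

With free widths, the problem becomes convex on a space of infinitely wide networks. See [2, 3] for one hidden layer and [9, 17] for several. For $n$ data points, representer theorems provide finite minimizers, but their bounds on the width grow with $n$ [16, 18, 19]. They say nothing about the population cost. For that cost, Pieper and Petrosyan [21] give numerical evidence that shallow ReLU networks with an $\ell^1$ penalty can fail to have finite minimizers, and they obtain finiteness from a strictly concave penalty instead.

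Finiteness is also a standing hypothesis elsewhere. For one hidden layer, Chizat [5] obtains global convergence with finitely many neurons, refining [6]. He *assumes* a finite and non-degenerate optimum, and notes that it is unclear how to verify non-degeneracy for neural networks. Exact recovery of the number of neurons rests on similar assumptions [7, 8]. We prove such properties for almost all targets and in every layer of a deep network.

Fix an input dimension $d\ge1$, a depth $L\ge1$ and $\lambda>0$. The activation $\psi$ is smooth with bounded derivatives, $|\psi|\le1$ and $0<\psi'\le1$. Examples are sigmoid and tanh.

**Definition 1.1 (Network and path regularizer).** A *network* $\theta$ consists of inputs $V_0=\{1,\dots,d\}$, finite and possibly empty hidden layers $V_1,\dots,V_L$, an output layer $V_{L+1}=\{o\}$, biases $\beta_j$ and weights $w_{ij}$. Put $h_i(x)=x_i$ for $i\in V_0$, and for $j\in V_l$ put
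$$z_j=\beta_j+\sum_{i\in V_{l-1}}w_{ij}h_i,\qquad h_j=\psi(z_j).$$
The *response* is $\Psi_\theta=z_o$. The *price* of a hidden neuron is
$$\kappa_j=\sqrt{1+\beta_j^2+|w_{\bullet j}|^2}\quad(l=1),\qquad \kappa_j=\sqrt{1+\beta_j^2}+\sum_{i\in V_{l-1}}|w_{ij}|\kappa_i\quad(l\ge2).$$
The *path regularizer* is $R(\theta)=\sum_{i\in V_L}|w_{io}|\kappa_i$.

This is a variant of the path norms in [12, 17]. It does not count neurons, since splitting a neuron into copies that share its outgoing weight costs nothing.

Let the input distribution $\mathbb P_X$ have compact support $\mathcal X$. Write $H=L^2(\mathbb P_X)$, with norm $\|\cdot\|$. Then $C(\mathcal X)$ embeds injectively into $H$. For a target $f\in H$ set
$$J_f(\theta)=\tfrac12\|\Psi_\theta-f\|^2+\lambda R(\theta),\qquad J_f^*=\inf_\theta J_f(\theta).$$
The infimum runs over networks of depth $L$ and all widths. A network is *optimal* if it attains $J_f^*$. We often drop the subscript $f$.

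**Definition 1.2 (Standard setting).** The target $f$ is a Gaussian random element of $H$ with arbitrary mean, and it is almost surely bounded. There are $k\in\mathbb N$ and $c>0$ such that
$$\operatorname{Var}\langle\phi,f\rangle\ge c\,\langle\phi,g\rangle^2\quad\text{for all }\phi\in H\text{ and all }g\text{ with }\|g\|_{C^k(\mathbb R^d)}\le1.\tag{1}$$

**Theorem 1.3 (The optimal network is almost surely finite).** In the standard setting, an optimal network exists almost surely. It can be chosen with $\#V_L\le N+1$ for a random variable $N$ satisfying
$$\mathbb E N\le C\,\mathbb E\big[\|f\|^2(1+\|f\|/\lambda)^{2q}\big]^{1/2},\qquad q=k+d+1.$$
The constant $C$ depends only on $d,L,\psi,k,c$ and a ball containing $\mathcal X$.

**Remark 1.4 (Admissible targets).** Condition (1) is a quantitative form of the weak universality in [4]. It holds for stationary fields whose spectral density is at least a multiple of $(1+|\xi|^2)^{-k}$, because the variance then dominates the squared Sobolev norm of order $-k$ of $\phi\,\mathbb P_X$. Thus the theorem applies to every bounded target after adding an arbitrarily small Matérn field of any smoothness. Exceptional targets exist at every depth (Example 4.4).

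A *tree* is a network in which each hidden neuron $i$ has a single outgoing edge. This edge has weight $a_i$ and leads to the *parent* of $i$. Only the existing edges carry parameters. By copying shared neurons, every network unfolds into a tree with the same $\Psi$ and $R$ [17]. For tanh we can make all $a_i$ positive, by flipping signs and deleting subtrees of weight zero.

**Definition 1.5 (Efficient and stationary trees).** Let $\psi=\tanh$. A tree with all $a_i>0$ is *efficient* if no hidden $h_i$ is constant and $h_i\ne\pm h_{i'}$ for distinct siblings $i,i'$. A tree with all $a_i>0$ is *stationary* if the gradient of $J$ in its parameters vanishes.

**Theorem 1.6 (The landscape over all widths).** Assume the standard setting, let $\psi=\tanh$, and let $\mathcal X$ have non-empty interior. Almost surely:

1. Up to relabelling, there is exactly one optimal efficient tree $\theta^*$. Every optimal network has the response $u=\Psi_{\theta^*}$.
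2. The Hessian $\nabla^2J(\theta^*)$ is positive definite.
3. There is $\varepsilon>0$ such that no stationary tree, of any widths, has cost in $(J^*,J^*+\varepsilon]$.

The next two theorems hold under the same assumptions, for almost every realization of $f$.

**Theorem 1.7 (Exact recovery of the architecture).** Let $(X_m,Y_m)$ be independent copies of $(X,Y)$, where $X\sim\mathbb P_X$, $\mathbb E[Y\mid X]=f(X)$ and $\mathbb EY^2<\infty$. Minimize
$$\frac1{2n}\sum_{m\le n}(\Psi_\theta(X_m)-Y_m)^2+\lambda R(\theta)$$
over all widths. Minimizers exist. Almost surely, for all large $n$, they all have the response of one tree $\hat\theta_n$ with the same shape as $\theta^*$. Moreover,
$$\sqrt n\,(\hat\theta_n-\theta^*)\Rightarrow\mathcal N(0,A^{-1}\Sigma A^{-1}),$$
where $A=\nabla^2J(\theta^*)$ and $\Sigma=\operatorname{Cov}\big((Y-u(X))\nabla_\theta\Psi_{\theta^*}(X)\big)$.

**Theorem 1.8 (Gradient flow finds the optimum).** Consider the tree with $\#V_L=n$ in which every neuron of $V_2,\dots,V_L$ has $b$ children. Write each $a_i$ as $p_i^2$. Initialize $\beta_o=0$ and $p_i=n^{-1/2}$ for $i\in V_L$, and draw all other parameters independently from $\mathcal N(0,1)$. There is $b_0$ such that for each $b\ge b_0$, almost surely and for all large $n$, the flow $\dot\theta=-\nabla J(\theta)$ converges to an optimal network.

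**Remark 1.9 (Scope).** The gap and the required widths are not explicit. Theorem 1.6(3) and Theorem 1.8 concern trees, while optimality always refers to all networks of depth $L$. We make no claim for ReLU or for targets violating (1), such as those with squared-exponential covariance.

**Outline.** Section 2 shows that the optimal response, as a function of the target, almost surely has a derivative of finite trace. Relating such a trace to a number of active components is the degrees-of-freedom method, used for finite-dimensional data in [14, 22, 24]. Section 3 shows that this single trace controls every hidden layer, which proves Theorem 1.3. Section 4 studies efficient trees, and Section 5 proves that the optimum is non-degenerate at every neuron. Sections 6 and 7 deduce the gap and Theorems 1.7 and 1.8.

## 2 The optimal response and its derivative

### 2.1 Infinitely wide neurons

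Call $(h,\kappa)\in C(\mathcal X)\times[1,\infty)$ a *finite pair of level $l$* if $h$ is the output of a neuron in layer $l$ of some network and its price is at most $\kappa$. Let $\mathcal A_1$ be the set of finite pairs of level one.

Given $\mathcal A_l$, put $S_l=\{h/\kappa:(h,\kappa)\in\mathcal A_l\}\cup\{0\}$. Let $B_l$ be the closed convex hull of $S_l\cup-S_l$ in $C(\mathcal X)$, and let $\|\cdot\|_l\in[0,\infty]$ be its gauge. Define
$$\mathcal A_{l+1}=\big\{(\psi(\beta+z),\kappa):\ \beta\in\mathbb R,\ \sqrt{1+\beta^2}+\|z\|_l\le\kappa<\infty\big\}.$$
For $\|z\|_l<\infty$ let
$$E_l(z)=\{\zeta\in C(\mathcal X):\ \|z+s\zeta\|_l\le\|z\|_l\text{ for all small }|s|\}.$$
By convexity this is a linear space.

**Lemma 2.1.**

1. The sets $\mathcal A_l\cap\{\kappa\le M\}$, $S_l$ and $B_l$ are compact.
2. The finite pairs form a dense subset of $\mathcal A_l$. Every $z$ with $\|z\|_l<\infty$ is a uniform limit of finite sums $\sum a_ih_i$ over finite pairs with $\sum|a_i|\kappa_i\le\|z\|_l$.
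3. If $\dim E_l(z)<\infty$, then $z=\sum_{i\le m}a_ih_i$ with $(h_i,\kappa_i)\in\mathcal A_l$, $a_i\ne0$, $\sum|a_i|\kappa_i=\|z\|_l$ and $m\le\dim E_l(z)+1$.

*Proof.* (1) The first set is compact for $l=1$. Its compactness for all $M$ implies that of $S_l$, since $\|h/\kappa\|_\infty\le1/\kappa$. Mazur's theorem then gives compactness of $B_l$. Finally, $\mathcal A_{l+1}\cap\{\kappa\le M\}$ is a continuous image of a compact set of triples $(\beta,z,\kappa)$.

(2) Finite pairs belong to $\mathcal A_l$ by induction and the triangle inequality. If they are dense in $\mathcal A_l$, they generate the same closed convex hull $B_l$. This gives the approximation of $z$, and hence density at level $l+1$.

(3) For $z=0$ take the empty sum. Otherwise assume $\|z\|_l=1$. The set $F=B_l\cap(z+E_l(z))$ is compact, convex and finite-dimensional, and $z$ lies in its relative interior.

We check that $F$ is a face of $B_l$. Suppose the midpoint of $y_1,y_2\in B_l$ lies in $F$. Then $z$ is a convex combination, with positive coefficients, of $y_1$, $y_2$ and a point of $F$. Hence $y_1-z$ and $y_2-z$ lie in $E_l(z)$.

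The extreme points of $F$ are therefore extreme in $B_l$, so they lie in $S_l\cup-S_l$ by Milman's theorem. The theorems of Minkowski and Carathéodory give the representation. ∎

Define $G(v)=\min_\beta\|v-\beta\|_L$ for $v\in C(\mathcal X)$, and $G=\infty$ elsewhere on $H$. This function is convex, and its sublevel sets $\mathbb R+tB_L$ are closed. Set
$$P(f)=\max_{v\in H}\Big(\langle f,v\rangle-\tfrac12\|v\|^2-\lambda G(v)\Big),$$
and let $T(f)$ be the unique maximizer. By Moreau [15], $P$ is convex, $\nabla P=T$, and $T$ is 1-Lipschitz.

By Lemma 2.1(2), the minimum of $\frac12\|v-f\|^2+\lambda G(v)$ equals $J_f^*$. Since $G(\Psi_\theta)\le R(\theta)$, strong convexity gives
$$J_f(\theta)-J_f^*\ge\tfrac12\|\Psi_\theta-T(f)\|^2.\tag{2}$$

### 2.2 Smoothness of the optimal response

A bound on $R$ permits arbitrarily steep neurons with small weights. Optimality removes them.

**Lemma 2.2.** For every $q\ge1$ and $f\in H$, the function $T(f)$ is an $H$-limit of functions whose $C^q(\mathbb R^d)$-norm is at most $C\|f\|(1+\|f\|/\lambda)^q$. Here $C=C(q,d,L,\psi)$.

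*Proof.* Take a minimizing sequence of trees with $J\le\|f\|^2/2$. Then $\|\Psi-f\|\le\|f\|$ and $\lambda R\le\|f\|^2/2$.

Let $\omega_j$ be the product of the absolute weights on the path from a hidden neuron $j$ to $o$. Deleting the subtree of $j$ lowers $R$ by $\omega_j\kappa_j$ and changes $\Psi$ by at most $\omega_j$ uniformly. So the change in $J$ is at most
$$\omega_j\big(\|f\|+\omega_j/2-\lambda\kappa_j\big).$$
If $\lambda\kappa_j>2\|f\|$, then $\omega_j\le\|f\|/4$ and this quantity is non-positive. After finitely many deletions, all prices are at most $M=\max(1,2\|f\|/\lambda)$.

We claim that $|\partial^\alpha h_j|\le C\kappa_jM^{|\alpha|-1}$ on $\mathbb R^d$ for $1\le|\alpha|\le q$. This is clear in the first layer. If it holds for the children of $j$, summation gives the same bound for $\partial^\alpha z_j$. In the chain rule for $\partial^\alpha\psi(z_j)$, a term with $m$ derivatives of $z_j$ as factors is then at most $C\kappa_j^mM^{|\alpha|-m}\le C\kappa_jM^{|\alpha|-1}$. This proves the claim.

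It follows that $|\partial^\alpha\Psi|\le CRM^{q-1}$. Also $|\Psi-\beta_o|\le R$ and $|\beta_o|\le2\|f\|+R$. By (2), the responses converge to $T(f)$. ∎

### 2.3 The derivative has finite trace

By (1), the covariance of $f$ is injective. We can therefore write $f=\mathbb Ef+\sum_n\sigma_n\eta_ne_n$, with an orthonormal basis $(e_n)$, numbers $\sigma_n>0$ and independent standard Gaussians $\eta_n$.

We use a theorem of Phelps [20]: a Lipschitz map between separable Hilbert spaces is Gateaux differentiable almost everywhere with respect to every non-degenerate Gaussian measure. So $T$ almost surely has a bounded linear derivative $D$ at $f$. Convexity of $P$ gives $\langle D\xi,\xi\rangle\ge0$ for all $\xi$.

**Proposition 2.3.** The random variable $N=\sum_n\langle De_n,e_n\rangle$ satisfies the bound of Theorem 1.3.

*Proof.* Put $W_m(g)=\sum_{n\le m}\sigma_n^{-1}\eta_n\langle g,e_n\rangle$. Gaussian integration by parts in each $\eta_n$ gives
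$$\mathbb E\sum_{n\le m}\langle De_n,e_n\rangle=\mathbb E\,W_m(T(f)).\tag{3}$$
For deterministic $g$, apply (1) with $\phi=\sum_{n\le m}\sigma_n^{-2}\langle g,e_n\rangle e_n$. This yields $\mathbb E|W_m(g)|^2\le c^{-1}\|g\|_{C^k}^2$.

Choose a smooth cutoff $\chi$ that equals one on $\mathcal X$ and is supported inside a cube. Let $(\varphi_\nu)_{\nu\in\mathbb Z^d}$ be the Fourier basis of that cube. The Fourier coefficients of $\chi g$ are at most $C\|g\|_{C^q}(1+|\nu|)^{-q}$. Hence, simultaneously for all $g$,
$$|W_m(g)|\le M_m\|g\|_{C^q},\qquad M_m=C\sum_\nu(1+|\nu|)^{-q}|W_m(\varphi_\nu)|.$$
For $q=k+d+1$ we have $(\mathbb EM_m^2)^{1/2}\le C\sum_\nu(1+|\nu|)^{k-q}<\infty$, uniformly in $m$.

Since $W_m$ is continuous on $H$, Lemma 2.2 gives $|W_m(T(f))|\le CM_m\|f\|(1+\|f\|/\lambda)^q$. Insert this in (3), apply Cauchy–Schwarz and let $m$ increase. ∎

The trace of a non-negative quadratic form does not depend on the orthonormal basis. Consequently, for every subspace $E\subset H$ and $K>0$,
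$$\langle D\xi,\xi\rangle\ge\|\xi\|^2/K\ \text{ for all }\xi\in E\quad\Longrightarrow\quad\dim E\le KN.\tag{4}$$

## 3 Existence of a finite optimal network

Fix a bounded $f$ at which $D$ exists and $N<\infty$. Write $u=T(f)$ and $r=f-u$.

Reweighting the last hidden layer moves the response along a line, whereas reweighting an inner layer moves it along a curve. The next lemma shows that $D$ still detects such a curve if it bends in a controlled way.

**Lemma 3.1.** Let $\xi\in H$ and $K\ge0$. Suppose that for small $|s|$ there are $u_s\in H$ with $G(u_s)\le G(u)$,
$$\|u_s-u-s\xi\|=O(s^2)\qquad\text{and}\qquad|\langle r,u_s-u-s\xi\rangle|\le Ks^2\|\xi\|^2.$$
Then $\langle D\xi,\xi\rangle\ge\|\xi\|^2/(1+2K)$.

*Proof.* Using $u_s$ as a competitor in the definition of $P$ gives
$$P(f+t\xi)-P(f)-t\langle u,\xi\rangle\ge\langle r+t\xi,u_s-u\rangle-\tfrac12\|u_s-u\|^2.$$
Taking $t=0$ and both signs of $s$ shows that $\langle r,\xi\rangle=0$. The left side equals $\frac12t^2\langle D\xi,\xi\rangle+o(t^2)$. For $s=t/(1+2K)$, the right side is at least $\frac12t^2\|\xi\|^2/(1+2K)+o(t^2)$. ∎

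*Proof of Theorem 1.3.* Write $u=\beta+z$ with $\|z\|_L=G(u)$. For $\zeta\in E_L(z)$, Lemma 3.1 applies to $u_s=u+s\zeta$ with $K=0$. By (4), $\dim E_L(z)\le N$. Lemma 2.1(3) then represents $z$ by at most $N+1$ pairs of $\mathcal A_L$, at total price $G(u)$.

We now descend through the layers. Suppose that $u$ is represented by a finite tree with non-zero weights whose lowest layer consists of pairs in $\mathcal A_l$, where $l\ge2$. Suppose also that its regularizer, computed from the prices of these pairs, is at most $G(u)$.

Fix one such pair $(\psi(\beta+z),\kappa)$ and let $\zeta\in E_{l-1}(z)$. For small $|s|$, replacing $z$ by $z+s\zeta$ keeps the pair in $\mathcal A_l$ at the same price. The new response $u_s$ therefore satisfies $G(u_s)\le G(u)$.

Only the neurons on one path change. So $u_s(x)=\Phi(x,s\zeta(x))$ for a function $\Phi$ that does not depend on $\zeta$ and has bounded second derivative in its second argument. The function $\gamma(x)=\partial_2\Phi(x,0)$ is a product of non-zero weights and values of $\psi'$. It is continuous, so $|\gamma|$ is bounded away from zero on $\mathcal X$. With $\xi=\gamma\zeta$, Taylor's formula gives the pointwise bound
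$$|u_s-u-s\xi|\le C's^2\xi^2,$$
where $C'$ does not depend on $\zeta$.

Thus Lemma 3.1 applies on all of $\gamma E_{l-1}(z)$ with the single constant $K=C'\|r\|_\infty$. By (4), $E_{l-1}(z)$ is finite-dimensional. Lemma 2.1(3) expands $z$ into finitely many pairs of $\mathcal A_{l-1}$ without raising the price.

Do this for each pair in layer $l$ and continue. All pairs in $\mathcal A_1$ are finite, so we end with a network satisfying $\Psi_\theta=u$ and $R(\theta)\le G(u)$. This network is optimal. ∎

## 4 Characterization of efficient trees

From now on $\psi=\tanh$ and $\mathcal X$ has non-empty interior. Identities between analytic functions on $\mathcal X$ then hold on all of $\mathbb R^d$.

We need a deep version of the polynomial independence in [4]. Identifiability and full-rank results for deep tanh networks are known [10, 11, 23]. We also need second derivatives, so we give a direct proof.

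Let $Z_l$ be the real vector space of all functions $z_j$ that occur in layer $l$ of some network. Define the fields $\mathbb F_0=\mathbb C(x)$ and $\mathbb F_l=\mathbb F_{l-1}(e^z:z\in Z_l)$. Note that $Z_l\subset\mathbb F_{l-1}$.

We use Ax's theorem [1, Theorem 3] in the following form. If analytic functions $y_1,\dots,y_s$ on $\mathbb R^d$ are $\mathbb Q$-linearly independent modulo constants, then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_s,e^{y_1},\dots,e^{y_s})\ge s+\operatorname{rank}(\partial_iy_j).$$

**Lemma 4.1 (Independence).** Let $z_1,\dots,z_p\in Z_l$ be non-constant, with $z_i\ne\pm z_j$ for $i\ne j$. Then $1$ and the functions $\psi^{(m)}(z_i)$, $m\ge0$, are linearly independent over $\mathbb F_{l-1}$.

*Proof.* We use induction on $l$. For $2\le l'\le l$, the statement at level $l'-1$ shows that no non-constant element of $Z_{l'}$ lies in $\mathbb F_{l'-2}$. Hence the sum $Z_1+\dots+Z_l$ is direct modulo constants.

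Suppose a linear relation is given. Working downwards, choose finite sets $Y_{l'}\subset Z_{l'}$ such that:

- $z_1,\dots,z_p\in Y_l$ and $x_1,\dots,x_d\in Y_1$;
- $Y_{l'}$ lies in $\mathbb K_{l'-1}=\mathbb C(x,\,e^y:y\in Y_1\cup\dots\cup Y_{l'-1})$;
- the coefficients of the relation lie in $\mathbb K_{l-1}$.

In the additive group generated by each $Y_{l'}$, choose a $\mathbb Z$-basis modulo constants. Together these bases give functions $y_1,\dots,y_s$ that are independent modulo constants and whose Jacobian has rank $d$. They lie in $\mathbb K_l=\mathbb C(x,e^{y_1},\dots,e^{y_s})$. By Ax's theorem, the $d+s$ generators of this field are algebraically independent. In particular, the exponentials $\tau=(\tau_1,\tau_2,\dots)$ of the basis at level $l$ are indeterminates over $\mathbb K_{l-1}$.

Write $e^{2z_i}=c_i\tau^{n_i}$, with $c_i>0$ and non-zero integer vectors $n_i$. The function $\psi^{(m)}(z_i)$ is a polynomial of exact degree $m+1$ in $(1+c_i\tau^{n_i})^{-1}$. Discard the $z_i$ that do not occur in the relation. If any remain, assume that $|n_1|$ is maximal, and put
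$$\tau^0=\exp\big((\mathrm i\pi-\log c_1)\,n_1/|n_1|^2\big)$$
componentwise. Then $1+c_1(\tau^0)^{n_1}=0$.

If $1+c_j(\tau^0)^{n_j}=0$, then $n_1\cdot n_j/|n_1|^2$ is an odd integer. This forces $n_j=\pm n_1$ and $c_j=c_1^{\pm1}$, so $z_j=\pm z_1$ and $j=1$.

Let $m$ be the highest order with which $z_1$ occurs. Multiply the relation by $(1+c_1\tau^{n_1})^{m+1}$ and substitute $\tau=\tau^0$. The coefficient of $\psi^{(m)}(z_1)$ must vanish, a contradiction. ∎

Consider an efficient tree and a neuron $j$ in layer $l\in\{1,\dots,L+1\}$. We use the following notation.

- $\theta_j$ is the vector of parameters on which $z_j$ depends.
- $\mathcal V_j$ is the space of directional derivatives $\partial_ez_j$ with respect to $\theta_j$, and $\mathcal V=\mathcal V_o$.
- $\Gamma_j$ is the product of $\psi'(z_i)$ over the hidden neurons on the path from $j$ to $o$, including $j$. Thus $\Gamma_o=1$.

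We have $\mathcal V_j\subset\mathbb F_{l-1}$, and for $l\ge2$
$$\mathcal V_j=\mathbb R+\sum_{i\text{ child of }j}\big(\mathbb Rh_i+\psi'(z_i)\mathcal V_i\big).\tag{5}$$

**Lemma 4.2.** Efficient trees have the following properties.

1. The response determines the tree up to relabelling, and $e\mapsto\partial_ez_j$ is injective.
2. Let $l\ge2$, and let $h$ be the output of a neuron in layer $l-1$ of any network. If $\Gamma_jh\in\mathcal V$, then $h$ is constant or $h=\pm h_i$ for a child $i$ of $j$.
3. If $i$ is a child of $j$ and $e\ne0$ is a direction in $\theta_i$, then $\Gamma_j\partial_e^2h_i\notin\mathcal V$.

*Proof.* (1) Both statements are clear for a neuron in the first layer. In higher layers, Lemma 4.1 and $a_i>0$ show that $z_j$ determines $\beta_j$ and the pairs $(a_i,h_i)$. The lemma also shows that
$$\dot\beta_j+\sum_i\big(\dot a_ih_i+a_i\psi'(z_i)\partial_ez_i\big)=0$$
forces $\dot\beta_j=\dot a_i=0$ and $\partial_ez_i=0$. Now use induction.

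For (2) and (3) we first show:
$$g\in\mathbb F_{l-1}\ \text{ and }\ \Gamma_jg\in\mathcal V\quad\Longrightarrow\quad g\in\mathcal V_j.$$
This is trivial for $j=o$. If it holds for the parent $j'$ of $j$, then $\psi'(z_j)g\in\mathcal V_{j'}$. Comparing coefficients of $\psi'(z_j)$ in (5), by Lemma 4.1, gives $g\in\mathcal V_j$.

In (2) we obtain $h\in\mathcal V_j$, and the claim follows from (5) and Lemma 4.1. In (3), membership in $\mathcal V$ would give
$$\psi''(z_i)(\partial_ez_i)^2+\psi'(z_i)\partial_e^2z_i\in\mathcal V_j.$$
No second derivative of $\psi$ occurs in (5). Hence $\partial_ez_i=0$, contradicting (1). ∎

**Proposition 4.3.** If a target admits an optimal network, then statements (1) and (2) of Theorem 1.6 hold.

*Proof.* Unfold the network into a tree with positive weights. Absorb any constant neuron into the bias of its parent, and merge siblings with $h_i=\pm h_{i'}$ into the cheaper one. After each step, restore positive weights. These operations preserve the response, do not increase $R$ and reduce the number of neurons. They therefore end in an optimal efficient tree $\theta^*$.

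By (2), every optimal network has the response $T(f)$. So $\theta^*$ is unique by Lemma 4.2(1). Expanding (2) to second order at $\theta^*$ gives
$$\partial_e^2J(\theta^*)\ge\|\partial_e\Psi_{\theta^*}\|^2>0\qquad(e\ne0).$$ ∎

**Example 4.4 (No optimal network).** Let $d\ge2$, let $\mathbb P_X$ be uniform on the unit ball, and let $f(x)=|x|^2$. For every $L$ and all small $\lambda$, there is no optimal network.

To see this, note that the problem is invariant under rotations. By uniqueness, the first-layer weight vectors of $\theta^*$ would form a finite, rotation-invariant set of non-zero vectors. Such a set is empty, so the response would be the constant $\bar f=\langle f,1\rangle$.

However, $f-\bar f$ is not orthogonal to $\psi(1+\delta x_1)$ for small $\delta>0$, as a second-order expansion shows. Since $\psi(\delta h)/\delta\to h$, there is also a neuron of level $L$ that is not orthogonal to $f-\bar f$. For small $\lambda$, adding it with a small weight lowers the cost.

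## 5 Non-degeneracy of the optimum

For a finite signed measure $\rho$ on $\mathcal X$, define the *slack* of a pair by
$$s_\rho(h,\kappa)=\lambda\kappa-\int h\,d\rho.$$
We identify $\rho\in H$ with $\rho\,\mathbb P_X$. The subscript is always held fixed when we differentiate.

Consider a tree with positive weights and residual $r=f-\Psi_\theta$. Let $\omega_j$ be as in Lemma 2.2, with $\omega_o=1$. For a child $i$ of $j$, the chain rule gives
$$\partial_{a_i}J=\omega_j\,s_{r\Gamma_j}(h_i,\kappa_i),\qquad\nabla_{\theta_i}J=\omega_ja_i\nabla_{\theta_i}s_{r\Gamma_j}(h_i,\kappa_i).\tag{6}$$
If $j$ is hidden and $\rho'=\psi'(z_j)\rho$, then likewise
$$\partial_{a_i}s_\rho(h_j,\kappa_j)=s_{\rho'}(h_i,\kappa_i),\qquad\nabla_{\theta_i}s_\rho(h_j,\kappa_j)=a_i\nabla_{\theta_i}s_{\rho'}(h_i,\kappa_i).\tag{7}$$
The first identity in (6) also gives the one-sided derivative for attaching a new child. With Lemma 2.1(2), an optimal tree therefore satisfies, at each neuron $j$ in a layer $l\ge2$,
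$$s_{r\Gamma_j}\ge0\ \text{ on }\mathcal A_{l-1},\quad\text{with equality at the children of }j.\tag{8}$$

We show that these inequalities are almost surely as strict as possible. The reason is that the target can be moved in many directions without changing the optimum.

**Lemma 5.1.** Let $\mathcal V$ be the space associated with $\theta^*$, and let
$$\mathcal G=\{g\in\mathcal V^\perp:\ \theta^*\text{ is optimal for both }f+g\text{ and }f-g\}.$$
Almost surely, $\mathcal G^\perp=\mathcal V$.

*Proof.* There are countably many shapes of trees, so fix one. Consider the pairs $(\theta,\phi)$ in which $\theta$ is efficient and optimal for the target $\phi\in H$. By Proposition 4.3 the Hessian is invertible at each of them. By the implicit function theorem and separability, they are covered by the graphs of countably many smooth branches $\vartheta$ of efficient, non-degenerate critical points. Fix one branch, defined on an open set $O\subset H$.

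The derivative of $\vartheta$ is $g\mapsto(\nabla^2J)^{-1}\langle g,\nabla\Psi\rangle$. It is surjective by Lemma 4.2(1), and its kernel is $\mathcal V(\vartheta(\phi))^\perp$. Put $H_m=\operatorname{span}(e_1,\dots,e_m)$. Let $O_m\subset O$ be the open set where the derivative is already surjective on $H_m$. The sets $O_m$ increase to $O$.

The targets for which a given $\theta$ is optimal form a closed convex set $C_\theta$, because $J_\phi(\theta)-J_\phi(\theta')$ is affine in $\phi$. Call $\phi\in O_m$ *bad* if, for $\theta=\vartheta(\phi)$, the set $C_\theta$ contains $\phi$ but contains no neighborhood of $\phi$ in
$$\phi+\big(H_m\cap\mathcal V(\theta)^\perp\big).$$
The bad points form a Borel set, since containing a ball of a given radius in this affine space is a closed condition on $O_m$.

Fix a translate of $H_m$. On its intersection with $O_m$, the map $\vartheta$ is a submersion. The fiber over $\theta$ is open in the affine subspace defined by $\nabla J_\phi(\theta)=0$, which has direction $H_m\cap\mathcal V(\theta)^\perp$. Within this subspace, the bad points lie on the boundary of a convex set, so they are Lebesgue null. By Fubini's theorem in local coordinates, they are null in the translate.

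Given $(\eta_n)_{n>m}$, the target has a density on such a translate. Hence it is almost surely not bad for any branch and any $m$. On this event, $\mathcal G$ spans $H_m\cap\mathcal V^\perp$ for all large $m$. The union of these spaces is dense in $\mathcal V^\perp$, because $\dim\mathcal V<\infty$. ∎

**Proposition 5.2 (Non-degeneracy).** Almost surely, every neuron $j$ of $\theta^*$ in a layer $l\in\{2,\dots,L+1\}$ satisfies:

- **(N1)** The only zeros of $s_{r\Gamma_j}$ on $\mathcal A_{l-1}$ are the pairs $(h_i,\kappa_i)$ of the children of $j$.
- **(N2)** For each child $i$, the function $\theta_i\mapsto s_{r\Gamma_j}(h_i,\kappa_i)$ has positive definite Hessian at $\theta_i^*$.

*Proof.* Assume $\mathcal G^\perp=\mathcal V$. For every $g\in\mathcal G$, statement (8) holds with $r\pm g$ in place of $r$.

*Proof of (N2).* By (8), the Hessians for $r+g$ and $r-g$ are positive semi-definite. Their average is the Hessian for $r$. If this average vanishes in a direction $e\ne0$, then both vanish in that direction. So $\Gamma_j\partial_e^2h_i\in\mathcal G^\perp=\mathcal V$, contradicting Lemma 4.2(3).

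*Proof of (N1).* We must first exclude infinitely wide zeros. Let $\Gamma$ be positive and continuous. Call a pair in $\mathcal A_m$ *$\Gamma$-tight* if, for every $g\in\mathcal G$, the slack $s_{(r+g)\Gamma}$ is non-negative on $\mathcal A_m$ and vanishes at the pair. We show by induction on $m$ that tight pairs are finite. For $m=1$ all pairs are finite.

Let $(\psi(\beta+z),\kappa)\in\mathcal A_m$ be $\Gamma$-tight, and put $\Gamma'=\Gamma\psi'(\beta+z)$. For $\zeta\in E_{m-1}(z)$, the slack of $(\psi(\beta+z+t\zeta),\kappa)$ has a local minimum at $t=0$. Hence $\langle r+g,\Gamma'\zeta\rangle=0$ for all $g\in\mathcal G$, including $g=0$. It follows that $\Gamma'E_{m-1}(z)\subset\mathcal V$, so $E_{m-1}(z)$ is finite-dimensional.

By Lemma 2.1(3) and oddness of tanh, $z$ is a finite sum $\sum a_ch_c$ with $a_c>0$ and $\sum a_c\kappa_c=\|z\|_{m-1}$. For any $(h',\kappa')\in\mathcal A_{m-1}$, the pair
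$$\big(\psi(\beta+z+th'),\ \kappa+t\kappa'\big)$$
lies in $\mathcal A_m$ for $t\ge0$. If $(h',\kappa')=(h_c,\kappa_c)$, this also holds for small $t<0$. Differentiating the slack at $t=0$ shows that each $(h_c,\kappa_c)$ is $\Gamma'$-tight, hence finite. This completes the induction.

Now let $s_{r\Gamma_j}(h,\kappa)=0$. Averaging over $r\pm g$ as before shows that the pair is $\Gamma_j$-tight and that $\Gamma_jh\in\mathcal V$. The pair is therefore finite, and Lemma 4.2(2) leaves three cases.

- If $h$ is constant, we use $\partial_{\beta_j}J=0$, which gives $|\langle r\Gamma_j,1\rangle|<\lambda$. The slack is then positive.
- If $h=-h_i$, the slack equals $\lambda(\kappa+\kappa_i)>0$.
- If $h=h_i$, the slack equals $\lambda(\kappa-\kappa_i)$, so $\kappa=\kappa_i$. ∎

## 6 Stationary points near the optimum

Fix a target satisfying (N1) and (N2). We show that stationary trees with nearly optimal response collapse onto the shape of $\theta^*$. This is a multilayer counterpart of the support stability in [8].

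Let $\mu_n$ be probability measures on $\mathcal X\times\mathbb R$ with finite second moments such that, for all $\phi\in C(\mathcal X)$,
$$\int\phi(x)\,d\mu_n\to\langle\phi,1\rangle,\qquad\int\phi(x)y\,d\mu_n\to\langle\phi,f\rangle.\tag{9}$$
Put $J_n(\theta)=\frac12\int(\Psi_\theta(x)-y)^2d\mu_n+\lambda R(\theta)$.

Convergence of measures is meant in the weak-* sense. By the uniform boundedness principle, it implies bounded total variation and is uniform on compact subsets of $C(\mathcal X)$. In particular, the gradient and Hessian of $J_n$ converge to those of $J$ uniformly near $\theta^*$.

**Proposition 6.1 (Collapse).** Let $\theta^n$ be stationary trees for $J_n$, of arbitrary shapes, with $\Psi_{\theta^n}\to u$ uniformly on $\mathcal X$. For large $n$, the tree $\theta^n$ has the same response and regularizer as a critical point $\hat\theta_n$ of $J_n$ with the shape of $\theta^*$, and $\hat\theta_n\to\theta^*$.

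*Proof.* Let $i$ be a hidden neuron of $\theta^*$ with parent $j$, and let $\rho_n\to r\Gamma_j$. By (N2) there is a fixed ball around $\theta_i^*$ in which, for large $n$, the function
$$\vartheta\mapsto s_{\rho_n}\big(h_i(\vartheta),\kappa_i(\vartheta)\big)\tag{10}$$
has at most one critical point. We prove the following by induction on the layer of $i$.

*Claim.* Let $\nu_n$ be neurons in the same layer as $i$, each given by a subtree with positive weights. Suppose that $\nu_n$ is critical for $s_{\rho_n}$ in its own parameters, and that its output converges uniformly to $h_i$. Then, for large $n$, its output and price equal $h_i(\vartheta_n)$ and $\kappa_i(\vartheta_n)$, where $\vartheta_n$ is a critical point of (10) and $\vartheta_n\to\theta_i^*$.

The pre-activations $z^n$ of $\nu_n$ converge uniformly to $z_i$. In the first layer this implies convergence of the parameters, which proves the claim there.

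In a higher layer, put $\rho_n'=\psi'(z^n)\rho_n$, so that $\rho_n'\to r\Gamma_i$. By (7), every child of $\nu_n$ is critical for $s_{\rho_n'}$ and has slack zero. The prices of these children are therefore bounded. By Lemma 2.1(1) and (N1), they approach, uniformly, the finite set of pairs $(h_c,\kappa_c)$, where $c$ runs over the children of $i$. Group them according to the nearest $c$.

The induction hypothesis applies to every choice of group members along every subsequence. So for large $n$, all members of group $c$ have the output and price given by the same critical point $\vartheta_{c,n}$, and $\vartheta_{c,n}\to\theta_c^*$. For an empty group put $\vartheta_{c,n}=\theta_c^*$. Merging each group into one neuron gives
$$z^n=\beta^n+\sum_ca_{c,n}h_c(\vartheta_{c,n}).$$
The functions $1$ and $h_c$ are linearly independent. Hence $\beta^n\to\beta_i$ and $a_{c,n}\to a_c>0$, so eventually no group is empty.

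The merged subtree has the same output and price as $\nu_n$, and its parameter converges to $\theta_i^*$. It is critical for (10): its derivative in the bias equals that of $\nu_n$, and its other derivatives vanish by (7). This proves the claim.

At the output neuron, repeat the last step with the residual measures $\phi\mapsto\int\phi(x)(y-\Psi_{\theta^n}(x))\,d\mu_n$. These converge to $r$, and (6) takes the place of (7). ∎

*Proof of Theorem 1.6.* Statements (1) and (2) follow from Theorem 1.3 and Proposition 4.3.

If (3) fails, there are stationary trees with $J^*<J(\theta^n)\to J^*$. Their regularizers and output biases are bounded, so their responses lie in a compact subset of $C(\mathcal X)$. By (2) the responses converge to $u$ in $H$, and hence uniformly.

Apply Proposition 6.1 with every $\mu_n$ equal to the law of $(X,f(X))$. Since $\theta^*$ is an isolated critical point, $\hat\theta_n=\theta^*$ for large $n$. Thus $J(\theta^n)=J^*$, a contradiction. ∎

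*Proof of Theorem 1.7.* On a finite input set, all spaces $E_l(z)$ are finite-dimensional. Repeated use of Lemma 2.1(3) therefore gives a minimizer.

Almost surely, the empirical measures satisfy (9) and have bounded second moments. Let $\theta^n$ be any sequence of minimizers, unfolded into trees with positive weights. These trees are stationary. Comparison with the zero network shows that their responses lie in a compact subset of $C(\mathcal X)$. Hence
$$J(\theta^n)-J(\theta^*)=J_n(\theta^n)-J_n(\theta^*)+o(1)\le o(1).$$
As above, $\Psi_{\theta^n}\to u$ uniformly, so Proposition 6.1 applies. For large $n$, the function $J_n$ has only one critical point near $\theta^*$. Thus $\hat\theta_n$ does not depend on the chosen minimizers.

Finally, $0=\nabla J_n(\theta^*)+(A+o(1))(\hat\theta_n-\theta^*)$. Since $\nabla J(\theta^*)=0$, the central limit theorem gives $\sqrt n\,\nabla J_n(\theta^*)\Rightarrow\mathcal N(0,\Sigma)$. ∎

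## 7 Convergence of gradient flow

It remains to show that the flow enters the gap and then converges. The first step uses Chizat's mirror descent argument [5].

*Proof of Theorem 1.8.* Let $b_0\ge1$ bound the number of children of the hidden neurons of $\theta^*$, and fix $b\ge b_0$. Write the trained network as
$$\Psi=\beta+\sum_{i\le n}a_ih(\vartheta_i),$$
where $\vartheta_i$ parametrizes the $i$-th subtree. Each child $c$ of the output neuron of $\theta^*$ is realized, with its price, by some parameter $\vartheta^c$ whose surplus weights are zero. Denote its weight in $\theta^*$ by $a_c^*$, and the output bias of $\theta^*$ by $\beta^*$.

By the law of large numbers, the initial costs are almost surely bounded in $n$. The cost decreases along the flow, so the residual satisfies $\|r(t)\|\le B$ with $B$ independent of $n$ and $t$.

**The trajectory converges.** The cost bounds $\beta$ and $\sum_{i\le n}a_i$. For a hidden neuron $j$ above the first layer, put $Q_j=\frac12\beta_j^2+\frac14\sum_ip_i^2$, summing over its children. By (6) and the corresponding formula for the bias,
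$$\dot Q_j=-\omega_j\Big(\frac{\lambda\beta_j^2}{\sqrt{1+\beta_j^2}}+\lambda\sum_ip_i^2\kappa_i-\langle r,\Gamma_jz_j\rangle\Big).$$
We have $|\Gamma_jz_j|\le|z_j\psi'(z_j)|\le1$, so $\dot Q_j\le0$ whenever $Q_j$ is large. In the first layer, $Q_j=\frac12|\theta_j|^2$ satisfies
$$\dot Q_j=-\omega_j\big(\lambda|\theta_j|^2/\kappa_j-\langle r,\Gamma_jz_j\rangle\big),$$
and the same conclusion holds.

The trajectory is thus bounded and exists for all times. In these coordinates $J$ is analytic. By Łojasiewicz's theorem [13], a bounded gradient trajectory of an analytic function converges to a critical point. After deleting subtrees of weight zero, the limit is a stationary tree.

**The trajectory enters the gap.** Let $\delta\in(0,1)$ be so small that the balls of radius $2\delta$ around the $\vartheta^c$ are disjoint. Put $I_c=\{i\le n:|\vartheta_i(0)-\vartheta^c|<\delta\}$. There is $\gamma(\delta)>0$ such that, almost surely, $\#I_c\ge\gamma(\delta)n$ for all large $n$.

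Set $\bar a_i=a_c^*/\#I_c$ for $i\in I_c$, and $\bar a_i=0$ for all other $i$. Define
$$\Lambda(t)=\tfrac12(\beta-\beta^*)^2+\tfrac14\sum_{i\le n}\Big(\bar a_i\log\frac{\bar a_i}{a_i}-\bar a_i+a_i\Big)\ge0.$$
Since $a_i(0)=1/n$, we have $\Lambda(0)\le C_\delta$ for all large $n$. The flow satisfies $\dot a_i=-4a_i\partial_{a_i}J$, and $J$ is convex in $(\beta,a)$. Therefore
$$\dot\Lambda=-(\beta-\beta^*)\partial_\beta J-\sum_i(a_i-\bar a_i)\partial_{a_i}J\le J(\beta^*,\bar a,\vartheta(t))-J(\theta(t)).\tag{11}$$

By (6), $\partial_{a_i}J\ge-B$, so $a_i(t)\le e^{4Bt}/n$. Also by (6), $|\dot\vartheta_i|\le Ca_i$ while $\vartheta_i$ lies in one of the balls. Fix $t_0>0$. For large $n$, every $\vartheta_i$ with $i\in I_c$ then stays within $2\delta$ of $\vartheta^c$ on $[0,t_0]$. On this interval,
$$J(\beta^*,\bar a,\vartheta(t))\le J^*+C\delta,$$
with $C$ independent of $n$ and $\delta$. Integrating (11) and using that the cost decreases gives
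$$J(\theta(t_0))\le J^*+C\delta+C_\delta/t_0.$$

Choose first $\delta$ and then $t_0$ so that the right side is at most $J^*+\varepsilon$, with $\varepsilon$ from Theorem 1.6(3). For all large $n$, the limit of the flow is then a stationary tree of cost at most $J^*+\varepsilon$. Its cost is therefore $J^*$. ∎
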